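# EXACT MINIMAX RISKS FOR DENSITY SUPPORTS WITH A NON-SHARP BOUNDARY

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent observations from a compactly supported density $f=h_+^\alpha$ on $\mathbb R^d$, $d\ge2$, where $\alpha>0$ is known and $h$ lies in a known Hölder ball of order $\beta>1$ and has zero as a regular value. We find the minimax rate for estimating the support in weighted symmetric difference. For non-integer $\beta$ we find the exact local asymptotic minimax risk. It is an explicit boundary integral times a universal constant, defined by a Poisson problem if $\alpha<1$ and by a Gaussian problem if $\alpha\ge1$. One randomized estimator attains it for all bounded continuous weights. If $\alpha=1$ and $d-1<2\beta\min(\beta-1,1)$, the volume of the support can be estimated at speed $\sqrt{n\log n}$, and we give the efficiency bound in closed form. For $\alpha=1$ and $\beta=2$, this speed is attainable in the minimax sense if and only if $d\le4$.

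*Index Terms* — Support estimation, Exact minimax constant, Non-sharp boundary, Limit experiment, Efficiency.

*AMS Classification:* 62G05, 62G20, 62C20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from an unknown density $f$ on $\mathbb R^d$ with compact support $S$. The estimation of $S$ goes back to Rényi and Sulanke (1963) and Geffroy (1964), and minimax rates are known for many classes of sets [Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995)]. For a weight $g\ge0$, the error of an estimator $\hat S_n$ is

$$d_g(\hat S_n,S)=\int_{\hat S_n\Delta S}g(x)\,dx .$$

Biau, Cadre and Pelletier (2008) computed the exact asymptotic risk of the estimator of Devroye and Wise (1980), the union of the balls of radius $r_n$ around the observations. Suppose that $f$ vanishes to order $k\in\{1,2\}$ on a smooth boundary, that $nr_n^d\to\infty$ and that $nr_n^{d+k}\to0$. The risk is then equivalent to $(nr_n^d)^{-1/k}$ times an integral over $\partial S$. A central limit theorem followed in Biau, Cadre, Mason and Pelletier (2009). These results describe one estimator, in a regime where its risk is of larger order than $n^{-1/(d+k)}$. Our subject is the exact risk of the *best* estimator.

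We take $f=h_+^\alpha$, where $h$ has Hölder smoothness $\beta>1$ and $\nabla h\neq0$ on $\partial S$. The choice $\alpha=1$, $\beta=2$ contains the case $k=1$ above. The choice $\alpha=2$ contains the case $k=2$ when $\sqrt f$ is smooth up to the boundary. With $\alpha$ and the Hölder ball known, there are three regimes.

| Decay | Minimax rate | Limit problem |
|---|---|---|
| $\alpha<1$ | $n^{-\beta/((\alpha+1)\beta+d-1)}$ | Poisson process |
| $\alpha=1$ | $(n\log n)^{-\beta/(2\beta+d-1)}$ | white noise on the boundary |
| $\alpha>1$ | $n^{-\beta/(2\beta+d+\alpha-2)}$ | weighted white noise on a half-space |

Our main result (Theorem 3.1) states that, for non-integer $\beta$, the local minimax risk divided by this rate converges to a constant times $\int_{\partial S}g|\nabla h|^{p}$, with an explicit exponent $p$. The constant does not depend on $h$ or $g$. It is characterized by the limit problem, and we have no closed form for it. For integer $\beta$ we obtain the rate only (Theorem 3.2).

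For $\alpha=1$ we also study the estimation of $\int_Sg$, with $g$ Lipschitz, and here the answer is explicit (Theorem 4.1). If $\beta=2$ and $d\le4$, the local minimax quadratic risk is equivalent to

$$\frac{4(d+3)}{5-d}\cdot\frac1{n\log n}\int_{\partial S}\frac{g^2}{|\nabla h|}.\tag{1.1}$$

If $\beta=2$, $d\ge5$ and the integral is positive, the order $1/(n\log n)$ cannot be reached.

The closest earlier work on non-sharp boundaries concerns rates. Härdle, Park and Tsybakov (1995) obtained $n^{-\beta/((\alpha+1)\beta+1)}$ in the plane, without smoothness of the density. The table shows that smoothness gains a logarithm at $\alpha=1$ and a power of $n$ beyond. Hall (1982) and Hall, Nussbaum and Stern (1997) already exploit observations far from the edge when the decay is fast. Adaptive rates in related models are due to Jirak, Meister and Reiss (2014) and Patschkowski and Rohde (2016). An exact minimax constant was found by Korostelev, Simar and Tsybakov (1995) for uniform data, monotone planar boundaries and Hausdorff loss. We know of no such constant for a non-sharp boundary under $d_g$. Volume estimation with a sharp boundary is treated by Gayraud (1997) and Arias-Castro, Pateiro-López and Rodríguez-Casal (2019). The transition at $\alpha=1$ and the speed $\sqrt{n\log n}$ are classical for a single location parameter [Woodroofe (1972), Ibragimov and Has'minskii (1981)].

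The proof of Theorem 3.1 draws on renormalization [Donoho and Low (1992)], on minimax Bayes arguments [Pinsker (1980), Donoho and Johnstone (1998)] and on Le Cam's limit experiments; see Meister and Reiss (2013) for Poisson limits at a sharp boundary. The main difficulty is to reduce the problem to small windows without losing in the Hölder constant. We do so by subtracting a pilot estimate smoothed at many scales at once.

Section 2 fixes the model. Section 3 treats the support itself, and Section 4 treats its measure when $\alpha=1$. Statistical lemmas are proved in Appendix A and geometric facts in Appendix B.

## 2 Notation

Fix $d\ge2$, $\alpha>0$, $\beta>1$ and $L>0$. Let $m$ be the largest integer less than $\beta$, and $\gamma=\beta-m$. With $|\cdot|$ the Euclidean or operator norm, put

$$[\varphi]=\sup_{x\ne x'}\frac{|D^m\varphi(x)-D^m\varphi(x')|}{|x-x'|^\gamma},$$

the supremum being over the domain of $\varphi$.

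### Basic Assumptions

The weight $g$ is non-negative, bounded and continuous. The density is $f=h_+^\alpha$ with $h\in\mathcal H_A$ for some $A$, where $\mathcal H_A$ is the set of $h\in\mathcal C^m(\mathbb R^d)$ such that

- (a) $[h]\le L$ and $|h|\le A$;
- (b) $|h|+|\nabla h|\ge1/A$;
- (c) $h(x)<0$ for $|x|>A$, and $\int h_+^\alpha=1$.

The support is $S_h=\{h\ge0\}$ and its boundary is $\Gamma_h=\{h=0\}$. We write $\lambda$ for Lebesgue measure, $\lambda_g$ for the measure with density $g$, and $\sigma$ for surface measure. Set

$$q=\min(\alpha+1,2),\qquad\kappa=1-(\alpha-1)_+,\qquad\nu=q\beta+d-1+(\alpha-1)_+,$$

$$n_*=n\ \ (\alpha\neq1),\qquad n_*=\tfrac{\beta-1}{\nu}\,n\log n\ \ (\alpha=1),\qquad w=n_*^{-1/\nu},\qquad\delta=w^\beta .$$

We also need the scale $W=(\log n/n)^{1/(2\beta+d+\alpha-2)}$. A comparison of exponents shows that $w/W\to0$, and that $W^\beta/w\to0$ polynomially fast.

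Points are written $x=(y,u)\in\mathbb R^{d-1}\times\mathbb R$. We let $Q_T=[-T/2,T/2]^d$ and $Q_T'=[-T/2,T/2]^{d-1}$. The letters $c,C$ denote positive constants that may depend on $d,\alpha,\beta,L,A$.

Estimators may be randomized. We can always intersect them with the ball of radius $A$, or truncate them if they are real-valued, so all losses are bounded. Up to an event of probability $\exp(-c(n-n')^2/n)$, a sample of size $n>n'$ yields a Poisson process of intensity $n'f$, and a Poisson process of intensity $nf$ yields a sample of size $n'$. We use this to pass between the two sampling schemes.

## 3 The general case

### 3.1 The exact risk

The limit experiment $\mathcal E_T$ has as parameter a function $\varphi$ on $Q_T$. With $\mathbb W$ a standard white noise, one observes

- if $\alpha<1$, a Poisson process on $Q_T'\times\mathbb R$ with intensity $(s+\varphi(y,0))_+^\alpha\,dy\,ds$;
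- if $\alpha=1$, $dY=\varphi(y,0)\,dy+d\mathbb W$ on $Q_T'$;
- if $\alpha>1$, $dY=\alpha u^{\alpha/2-1}\varphi(y,u)\,dy\,du+d\mathbb W$ on $Q_T\cap\{u>0\}$.

For a parameter set $\Theta$ and $T'\le T$, define

$$\rho(\Theta,T')=\sup_\pi\inf_{\hat\psi}\int\mathbb E_\varphi\int_{Q'_{T'}}|\hat\psi(y)-\varphi(y,0)|\,dy\;\pi(d\varphi),$$

where $\pi$ ranges over the finitely supported priors on $\Theta$. Let $\Theta_T$ be the set of functions on $\mathbb R^d$ that vanish outside $Q_T$ and satisfy $[\varphi]\le1$ and $|D^m\varphi(x)|\le\frac12\operatorname{dist}(x,Q_T^c)^\gamma$. Put

$$c_*=c_*(d,\alpha,\beta)=\sup_{T>0}\frac{\rho(\Theta_T,T)}{T^{d-1}},\qquad I_1(h,g)=L^{1-q\beta/\nu}\int_{\Gamma_h}g\,|\nabla h|^{\kappa\beta/\nu-1}\,d\sigma .$$

In all lower bounds, $h_0\in\mathcal H_{A'}$ for some $A'<A$, and $\mathcal U$ is an arbitrary neighborhood of $h_0$ in $\mathcal H_A$ for the supremum norm. The local minimax risk is

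$$R_n(\mathcal U)=\inf_{\tilde S_n}\sup_{h\in\mathcal U}\mathbb E_h\,d_g(\tilde S_n,S_h).$$

**Theorem 3.1** *Suppose that $\beta$ is not an integer. Then $0<c_*<\infty$, and the following hold.*

*(i) There is an estimator $\hat S_n$, depending only on $d,\alpha,\beta,L$, such that for every $A$ and every $g$,*

$$\limsup_n\sup_{h\in\mathcal H_A}\Big\{n_*^{\beta/\nu}\,\mathbb E_h\,d_g(\hat S_n,S_h)-c_*I_1(h,g)\Big\}\le0 .$$

*(ii) $\liminf_nn_*^{\beta/\nu}R_n(\mathcal U)\ge c_*I_1(h_0,g)$.*

*In particular, the lower and upper limits of $n_*^{\beta/\nu}R_n(\mathcal U)$ both tend to $c_*I_1(h_0,g)$ as $\mathcal U$ shrinks to $h_0$.*

**Theorem 3.2** *For every $\beta>1$, if $I_1(h_0,g)>0$, the lower and upper limits of $n_*^{\beta/\nu}R_n(\mathcal U)$ are positive and finite.*

The last assertion of Theorem 3.1 follows from (i), (ii) and the continuity of $I_1(\cdot,g)$ on $\mathcal H_A$.

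**Remark 3.1** For $\alpha=2$ the integral is $\int_{\Gamma_h}g/|\nabla h|\,d\sigma$. Up to a factor $\sqrt2$, this is the integral found by Biau, Cadre and Pelletier (2008) for $k=2$. The rate, however, is now $n^{-\beta/(2\beta+d)}$. The estimator below serves to establish the constant, and no claim is made about its computational cost.

Both proofs use the following *windows*. Given a function $\bar h\in\mathcal H_A$ and numbers $L',T>0$, Lemma B.2 provides points $z_j\in\Gamma_{\bar h}$ and disjoint cubes $C_j=z_j+w_jO_jQ_T$ that cover $\Gamma_{\bar h}$ up to area $o(1)$. The rotation $O_j$ sends the $u$-axis to the direction of $\nabla\bar h(z_j)$, and

$$a_j=|\nabla\bar h(z_j)|,\qquad w_j=\Big(\frac{a_j^\kappa}{n_*L'^q}\Big)^{1/\nu},\qquad\delta_j=L'w_j^\beta,\qquad\Lambda_j=\frac{a_jw_j}{\delta_j}.$$

The *local form* of a function $h$ is $G(x)=h(z_j+w_jO_jx)/\delta_j$. It satisfies $[G]=[h]/L'$. In these coordinates the intensity $nh_+^\alpha$ becomes $\tau_jG_+^\alpha$, where $\tau_j=n\delta_j^\alpha w_j^d$. Direct substitution gives $\tau_j\sim\tau(\Lambda_j)$, with

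$$\tau(\Lambda)=\Lambda\ \ (\alpha<1),\qquad\tau(\Lambda)=\Lambda/\log\Lambda\ \ (\alpha=1),\qquad\tau(\Lambda)=\Lambda^{2-\alpha}\ \ (\alpha>1).$$

Since $w_j^d/\Lambda_j=w_j^{d-1}\delta_j/a_j$, Lemma B.2 also gives

$$T^{d-1}\sum_jg(z_j)\frac{w_j^d}{\Lambda_j}=\delta\Big\{(L'/L)^{1-q\beta/\nu}I_1(\bar h,g)+o(1)\Big\}.\tag{3.1}$$

### 3.2 An efficient estimator

**Proof of Theorem 3.1(i)** Fix $A$ and $\xi,\varepsilon\in(0,1/8)$, and let $T\ge1$. We first consider only the 1-Lipschitz weights with values in $[0,1]$.

From $(1+3\xi)n$ observations we extract three independent Poisson processes: two *pilot* processes of intensity $\xi nf$, and a *main* process of intensity $nf$. Constants may depend on $\xi$. They depend on $\varepsilon$ only when so indexed, and never on $T$. We work conditionally on the pilots, on the event of Lemma A.2, whose complement contributes $O(n^{-2})=o(\delta)$ to the risk. All $o(1)$ terms are for fixed $\xi,\varepsilon,T$, and are uniform in $h$, $g$, the window and the pilots.

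*Step 1: windows and filter.* Let $\hat h=\hat h_1$ be the estimator of Lemma A.2. If $\alpha\le1$, put $\bar h=\hat h$. If $\alpha>1$, put $\bar h=\hat h_b$ with $b=CT$, where $C$ is so large that the domain of integration in (A.2) contains the doubled windows. Build the windows from $\bar h$, with $L'=L/(1-4\varepsilon)$. The doubled windows have bounded overlap.

Fix a window and drop its index. Let $G$ and $\bar G$ be the local forms of $h$ and $\bar h$. By (A.1) and $W^\beta/w\to0$, both $G/\Lambda$ and $\bar G/\Lambda$ tend to the coordinate function $u$ in $\mathcal C^1(Q_{2T})$.

Let $\eta=\eta(\varepsilon)$ and $\Theta_T^\circ$ be as in Lemma A.5. Let $K$ be the filter of Lemma A.4. If $\alpha\le1$ it acts in dimension $d-1$. If $\alpha>1$ it acts in dimension $d$, with kernel $k$ supported in $\{u>1/2\}$. Choose its parameters $J$ and $r/T$, depending only on $\varepsilon$, so that

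$$[P]\le1-3\varepsilon\quad\Longrightarrow\quad[P-KP]\le1-2\varepsilon\ \text{ and }\ |P-KP|\le\tfrac12(\eta T)^\beta .$$

The kernel of $K$ is smooth and its scale is proportional to $T$. Hence there is $\eta_1=\eta_1(\varepsilon)>0$ such that, if

$$\text{the average of }|E|\text{ over the doubled cube is at most }\eta_1T^\beta,\tag{3.2}$$

then $[KE]\le\varepsilon$ and $|KE|\le\frac12(\eta T)^\beta$. Under these two conditions on $P$ and $E$,

$$\varphi=P-KP+KE\in\Theta_T^\circ .\tag{3.3}$$

Functions of $y$ alone are regarded as constant in $u$.

*Step 2: centering.* We now define $P$, $E$, and a function $H$ that depends on the pilots only. The window is called *good* if (3.2) holds. We claim that in a good window $G$ is $o(1)$-close to $H+\varphi$ in the sense of Lemma A.3, and that

$$\sum_{j\text{ not good}}(Tw_j)^{d-1}\le C_\varepsilon T^{-\beta}.\tag{3.4}$$

Suppose first that $\alpha>1$. With $r_0=2^{-J}r/4$, set

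$$P=G,\qquad E=(G-\bar G)\mathbf 1_{\{u\ge r_0\}},\qquad H=K\bar G,\qquad V=\infty .$$

At a point with $u\ge-r_0$, the filter only reads values on $\{u\ge r_0\}$. Therefore $H+\varphi=G$ there. On $\{u<-r_0\}$ both functions tend uniformly to $-\infty$. This proves closeness.

On the part $\{u\ge r_0\}$ of a doubled window, $h$ and $\bar h$ lie between $c_\varepsilon Tw$ and $CTw$. By the Cauchy–Schwarz inequality, a window that is not good contributes at least

$$c_\varepsilon\,n(Tw)^{\alpha-2}(Tw)^d\,\delta^2T^{2\beta}=c_\varepsilon T^{2\beta+d+\alpha-2}$$

to the left side of (A.2), which is at most $CT^\alpha w^{1-d}$. So the sum in (3.4) is at most $C_\varepsilon T^{1-2\beta}\le C_\varepsilon T^{-\beta}$.

Suppose now that $\alpha\le1$. The zero sets of $G$ and $\bar G$ in $Q_{2T}$ are graphs $u=-P(y)/\Lambda$ and $u=-\bar P(y)/\Lambda$. By Lemma B.3, $[P]$ and $[\bar P]$ are at most $1-3\varepsilon$ for large $n$. Set

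$$E=P-\bar P,\qquad H=\bar G-(\bar P-K\bar P),\qquad V=W^{1-\beta}/\log n,$$

so that $H+\varphi=\bar G+E$. In a good window $|E|\le CT^\beta$, by Lemma B.1. On $\{G=0\}$ we have $\bar G=-(1+o(1))E$, hence $G-H-\varphi=o(1)$. By (A.1), the $u$-derivative of this difference is $O(\Lambda W^{\beta-1})$. Integrating along vertical lines gives

$$|G-H-\varphi|\le o(1)+CW^{\beta-1}|G| .$$

The difference is therefore $o(1)$ on $\{|H|\le V\}$, and $G$ has the sign of $H$ elsewhere. This proves closeness. A window that is not good contributes at least $c_\varepsilon\delta T^\beta(Tw)^{d-1}$ to $\lambda(S_{\hat h}\Delta S_h)$, so (3.4) follows from (A.3).

In both cases $H-\bar G$ is bounded in $\mathcal C^1(Q_T)$, by Lemmas A.4 and B.1. Thus $H/\Lambda\to u$ in $\mathcal C^1(Q_T)$. Also $V\to\infty$, and $\log V\sim\log\Lambda$ if $\alpha=1$. The hypotheses of Lemma A.3 are satisfied.

*Step 3: the estimator.* In each window apply to the main process the rule of Lemma A.3(c), with $\Theta=\Theta_T^\circ$ and $T'=(1-2\varepsilon)T$. Call the image of $Q_{T'}$ the *inner cube*. By Lemma A.5, the expected volume of the error in a good inner cube is at most

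$$\big(c_*T^{d-1}+\varepsilon+o(1)\big)\,w_j^d/\Lambda_j .\tag{3.5}$$

Let $\mathcal B=\{|\hat h|\le\varepsilon^{-1/2}\delta\}$. Define $\hat S_n$ by the local rules on the intersection of $\mathcal B$ with the inner cubes, and let it agree with $S_{\hat h}$ elsewhere.

By (A.3), the error outside $\mathcal B$ has volume at most $C\varepsilon^{(q-1)/2}\delta$. By the coarea formula,

$$\lambda(\mathcal B)=(2+o(1))\,\varepsilon^{-1/2}\delta\int_{\Gamma_h}|\nabla h|^{-1}d\sigma,$$

while the part of $\mathcal B$ in the $j$th inner cube has volume $(2+o(1))\varepsilon^{-1/2}\delta(T'w_j)^{d-1}/a_j$. By Lemma B.2 and (3.4), the part of $\mathcal B$ outside the good inner cubes thus has volume at most $(C\varepsilon^{1/2}+C_\varepsilon T^{-\beta}+o(1))\delta$.

Finally, $I_1(\bar h,g)=I_1(h,g)+o(1)$ by (A.1). Summing (3.5) with the help of (3.1), we obtain

$$\delta^{-1}\mathbb E\,d_g(\hat S_n,S_h)\le(c_*+\varepsilon)(L'/L)^{1-q\beta/\nu}I_1(h,g)+C\varepsilon^{(q-1)/2}+C_\varepsilon T^{-\beta}+o(1).$$

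Choose $\xi$ small, then $\varepsilon$ small, then $T$ large. For every integer $i$ this gives an estimator whose normalized risk eventually exceeds $c_*I_1$ by at most $1/i$, uniformly over $\mathcal H_i$ and over the weights considered. (The finiteness of $c_*$ is proved below, independently.) The classes $\mathcal H_i$ increase, so letting $i=i(n)$ grow slowly yields one estimator for all $A$. A general weight $g$ is dominated by bounded Lipschitz functions arbitrarily close to it on the ball of radius $A$. This proves (i). $\square$

### 3.3 The lower bound

**Proof of Theorem 3.1(ii) and Theorem 3.2** Mollify $h_0$ with a non-negative kernel, multiply it by a number slightly less than 1, and add a small constant to restore the total mass. This produces $h_1$ in the interior of $\mathcal U$, arbitrarily close to $h_0$ in $\mathcal C^1$, such that

$$h_1\text{ has bounded derivatives of all orders},\qquad[h_1]<L,\qquad h_1\in\mathcal H_{A''}\text{ for some }A''<A.\tag{3.6}$$

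Fix $T$, a finitely supported prior $\pi$ on $\Theta_T$, and $L'<L$. Build the windows from $h_1$. Draw the $\varphi_j$ independently from $\pi$, and put

$$h=h_1+\Phi,\qquad\Phi(x)=\sum_j\delta_j\,\varphi_j\big(O_j^{-1}(x-z_j)/w_j\big).$$

If $x$ and $x'$ lie in different windows, the definition of $\Theta_T$ bounds both $|D^m\Phi(x)|$ and $|D^m\Phi(x')|$ by $\frac12L'|x-x'|^\gamma$. Hence $[\Phi]\le L'$. Moreover $\Phi\to0$ in $\mathcal C^m$.

Let $\gamma<1$. The Hölder quotient of $D^mh$ at distance $t$ is at most $L'+C(h_1)t^{1-\gamma}$. For $t$ bounded away from zero it is also at most $[h_1]+o(1)$. Thus $[h]\le\max(L',[h_1])+o(1)$. If $\gamma=1$, we take $L'<L-[h_1]$ instead. In either case $h/(\int h_+^\alpha)^{1/\alpha}$ belongs to $\mathcal U$ for large $n$. It defines the same support as $h$, and the normalizing factor tends to 1. By the last paragraph of Section 2, it suffices to bound the Bayes risk for a Poisson process of intensity $nh_+^\alpha$.

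The pair formed by $\varphi_j$ and the process in $C_j$ is independent of all the other data. Lemma A.3(b), with $V=\infty$, therefore applies in each window. If $\rho_\pi$ is the Bayes risk of $\pi$ in $\mathcal E_T$, every estimator has Bayes risk at least

$$\sum_j\Big(\min_{C_j}g\Big)\big(\rho_\pi-o(1)\big)\frac{w_j^d}{\Lambda_j}=\delta\Big\{\frac{\rho_\pi}{T^{d-1}}(L'/L)^{1-q\beta/\nu}I_1(h_1,g)-o(1)\Big\},$$

by (3.1). Take the supremum over $\pi$ and $T$. If $\gamma<1$, let $L'\uparrow L$ and $h_1\to h_0$ to obtain (ii).

A prior on two parameters with different restrictions to $\{u=0\}$ has $\rho_\pi>0$, because the two laws have positive Hellinger affinity. Hence $c_*>0$, and the lower bound of Theorem 3.2 follows. By (A.3), the estimator $S_{\hat h}$ has risk $O(\delta)$ uniformly on $\mathcal H_A$. This gives the upper bound of Theorem 3.2. Together with the last display, it also shows that $c_*<\infty$. $\square$

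## 4 The case $\alpha=1$

In this section $f=h_+$, so $\nu=2\beta+d-1$, and $g$ is Lipschitz. We estimate the number $\lambda_g(S_h)$. It is the volume of the support if $g\equiv1$. If $g$ is a probability density, it is the probability that an observation from $g$ falls in the support. Put

$$s_*=\frac{\beta}{2\beta+d-1}-\frac1{2\beta},\qquad I_2(h,g)=\int_{\Gamma_h}\frac{g^2}{|\nabla h|}\,d\sigma .$$

**Theorem 4.1** *Let $\alpha=1$, let $\beta>1$ be arbitrary, and let $g$ be Lipschitz.*

*(i) If $d-1<2\beta\min(\beta-1,1)$, then $s_*>0$, and there is an estimator $\hat\lambda_n$, depending on $d,\beta,L,A,g$, such that*

$$\limsup_n\sup_{h\in\mathcal H_A}\Big\{n\log n\;\mathbb E_h\big(\hat\lambda_n-\lambda_g(S_h)\big)^2-I_2(h,g)/s_*\Big\}\le0 .$$

*(ii) If $I_2(h_0,g)>0$, then*

$$\liminf_n\;n\log n\,\inf_{\tilde\lambda_n}\sup_{h\in\mathcal U}\mathbb E_h\big(\tilde\lambda_n-\lambda_g(S_h)\big)^2\ge\begin{cases}I_2(h_0,g)/s_*,&s_*>0,\\ \infty,&s_*\le0.\end{cases}$$

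For $\beta\le2$ the condition in (i) is exactly $s_*>0$, so it is necessary and sufficient. For $\beta>2$, the range $2\beta\le d-1<2\beta(\beta-1)$ is left open. The value $\beta=2$ gives (1.1). For example, at the planar Epanechnikov density $\frac2\pi(1-|x|^2)_+$, with $\beta=2$ and $L,A$ large, the local minimax risk for the area is equivalent to $10\pi^2/(3n\log n)$.

The efficiency bound depends on $\beta$ although the rate does not. Informally, observations at depth $u$ carry information $du/u$. Depths below $n^{-\beta/\nu}$ are blurred by the uncertainty on the boundary, and depths above $n^{-1/(2\beta)}$ cause too much bias. The remaining range has logarithmic length $s_*\log n$.

### 4.1 Estimation at speed $\sqrt{n\log n}$

**Proof of (i)** We expand the functional to second order around a pilot, as Bickel and Ritov (1988) and Birgé and Massart (1995) do for integral functionals.

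Extract two independent processes of intensity $n'f$, where $n'=n/\log n$, and a third of intensity $(n-3n')f$. Apply Lemma A.1 to the first, pick $\hat h\in\mathcal C_{n'}$, and work on the event $h\in\mathcal C_{n'}$, whose complement is negligible. In this proof $W=(\log n'/n')^{1/\nu}$, and constants may depend on $g$.

Let $\bar\beta=\min(\beta,2)$. The hypothesis means $2\beta\bar\beta>\nu$, and it implies $d+1<2(2\beta-1)$. We may thus fix $\varepsilon>0$ such that, for large $n$,

$$W^{\beta\bar\beta}\le n^{-1/2-2\varepsilon},\qquad(d+1)(\tfrac12+\varepsilon)<2\beta-1.\tag{4.1}$$

*Step 1: expansion.* Write $g=\sum_ig_i$ near $\Gamma_{\hat h}$, using a smooth partition of unity subordinate to the charts of Appendix B. In one chart, let $\theta$ and $\hat\theta$ be the graphs of $\Gamma_h$ and $\Gamma_{\hat h}$. Let $e,a,\hat a,\bar g$ be the values of $h,\partial_uh,\partial_u\hat h,g_i$ at $(y,\hat\theta(y))$. By (A.1), $|e|\le CW^\beta$ and $|a-\hat a|\le CW^{\beta-1}$. Also $[e]\le C$, and $a,\hat a$ are bounded in the Hölder norm of order $\beta-1$.

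Taylor's formula gives $\hat\theta-\theta=e/a+O(W^{\beta\bar\beta})$. Let $\omega$ be a mollification of $\bar g/\hat a^2$ at scale $W$, and let $F=\omega e$. Then $|\omega-\bar g/\hat a^2|\le CW^{\bar\beta-1}$ and $|F|\le CW^\beta$. Lemma B.1 and the Leibniz rule give $[F]\le C$. Expanding $1/a$ around $1/\hat a$, we get

$$\lambda_{g_i}(S_h)-\lambda_{g_i}(S_{\hat h})=\int\frac{\bar g\,e}{\hat a}\,dy-\int F\,(a-\hat a)\,dy+O(W^{\beta\bar\beta}).\tag{4.2}$$

Indeed, the other remainders have orders $W^{2\beta}$, $W^{3\beta-2}$ and $W^{2\beta+\bar\beta-2}$, and each exponent is at least $\beta\bar\beta$.

*Step 2: the quadratic term.* From the second process we construct a function $b$ such that

$$\mathbb E\int(b-\bar g/\hat a)^2\to0,\qquad\mathbb E\Big(\int b\,e-\lambda_{g_i}(S_h)+\lambda_{g_i}(S_{\hat h})\Big)^2=o\Big(\frac1{n\log n}\Big).\tag{4.3}$$

If $W^{2\beta-1}\le n^{-1/2-\varepsilon}$, take $b=\bar g/\hat a$. Otherwise choose $r\le W$ such that $W/r$ is a power of 2 and $r^{2\beta-1}\asymp n^{-1/2-\varepsilon}$. Let $k$ be a smooth, even, compactly supported kernel on $\mathbb R^{d-1}$, with integral 1 and vanishing moments of orders $1,\dots,2m+1$. Write $k_t=t^{1-d}k(\cdot/t)$.

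For $t\in\{r,2r,\dots,W\}$, put $\Delta_t=k_t-k_{2t}$ if $t<W$, and $\Delta_W=k_W$. Then $\sum_t\Delta_t=k_r$ and $|\Delta_t*F|\le Ct^\beta$. Define a depth $s_t$ by

$$t^\beta s_t^{\beta-1}=r^{2\beta-1}.$$

We have $s_W\le s_t\le r$, and $W^\beta/s_W\to0$ polynomially fast by (4.1). Let $l$ be a bounded function supported in $[1,2]$, with $\int l(u)u^jdu=\mathbf 1_{\{j=1\}}$ for $0\le j\le m$. Summing over the points $(Y,U)$ of the second process, set

$$\tilde a(y)=\sum_t\frac1{n's_t^2}\sum_{(Y,U)}\Delta_t(y-Y)\,l\Big(\frac{U-\hat\theta(Y)}{s_t}\Big),\qquad b=\frac{\bar g}{\hat a}-\omega\,(\tilde a-k_r*\hat a).$$

On the layer used by the term of index $t$, we have $0<h\le Cs_t$. That term has mean $\Delta_t*(a+O(s_t^{\beta-1}))$ and variance at most $C/(n't^{d-1}s_t^2)$. This bound is monotone in $t$. It is at most $C(W^\beta/s_W)^2$ at $t=W$, and equals $C/(n'r^{d+1})$ at $t=r$. Both values are polynomially small by (4.1). There are $O(\log n)$ terms, so the first part of (4.3) follows.

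Next, $\int F(\tilde a-k_r*\hat a)$ has mean $\int F\,k_r*(a-\hat a)+O(r^{2\beta-1}\log n)$. Its standard deviation is at most $C\sum_tt^\beta/(\sqrt{n'}s_t)$, which is polynomially smaller than $n^{-1/2}$. After a smooth cutoff, $F$ and $a-\hat a$ are bounded in the Sobolev spaces of all orders less than $\beta$ and $\beta-1$, respectively. Plancherel's formula therefore gives

$$\int F\,k_r*(a-\hat a)-\int F\,(a-\hat a)=O(r^s)\qquad\text{for every }s<2\beta-1 .$$

With (4.1) and (4.2), this proves the second part of (4.3).

*Step 3: the linear term.* Let $u_0=W^\beta\log n$, $v=n^{-1/(2\beta)}$ and $\ell=\log(v/u_0)\sim s_*\log n$. Put

$$\mathcal K(u)=\frac1\ell\Big(\frac1u+\frac{p(u/v)}v\Big)\mathbf 1_{[u_0,v]}(u),$$

where the polynomial $p$ of degree at most $m$ is determined by $\int\mathcal K(u)u^jdu=\mathbf 1_{\{j=0\}}$ for $0\le j\le m$. Its coefficients are bounded, because this linear system has a bounded right side and its matrix tends to the Hilbert matrix.

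Let $\Upsilon$ be the sum over the charts of the functions $b(y)\mathcal K(u-\hat\theta(y))$. Summing over the points $X$ of the third process, define, before truncation,

$$\hat\lambda_n=\lambda_g(S_{\hat h})+\frac1{n-3n'}\sum_X\Upsilon(X).$$

On the layer $u_0\le u-\hat\theta\le v$ we have $h=(1+o(1))\,\hat a\,(u-\hat\theta)>0$. By Taylor's formula, each chart contributes $\int be+O(v^\beta/\ell)\int|b|$ to the conditional mean. Since $v^\beta/\ell\asymp n^{-1/2}/\log n$, (4.3) shows that the expected squared conditional bias is $o(1/(n\log n))$.

The conditional variance is $(n-3n')^{-1}\int\Upsilon^2h$. Replace $b$ by $\bar g/\hat a$ and drop $p$. The term of chart $i$ becomes $(g_i+o(1))/(\ell h)$ on its layer. Within the chart, this layer differs from $\{u_0\le h\le v\}$ by a set on which $\int1/h=O(1)$. Each of these modifications has expected squared norm $o(1/\ell)$ in $L^2(h_+dx)$. By the coarea formula,

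$$\mathbb E\int\Upsilon^2h=\frac1{\ell^2}\int_{u_0\le h\le v}\frac{g^2}h+o(1/\ell)=\frac{I_2(h,g)+o(1)}{\ell}.$$

This proves (i). $\square$

### 4.2 The efficiency bound

**Proof of (ii)** The Fisher information for a displacement of the boundary is infinite. We therefore combine the van Trees inequality [Gill and Levit (1995)] with the finite-difference score of Weiss and Weinstein (1985).

Take $h_1$ as in (3.6), with $I_2(h_1,g)>0$. Apply Lemma B.2 to $\Gamma_{h_1}$ with the common side $w_0=n^{-1/\nu}$. This gives $N\asymp w_0^{1-d}$ cubes with centers $z_j$. In this proof, put

$$a_j=|\nabla h_1(z_j)|,\qquad\delta_j^2=\frac{a_j}{n_*w_0^{d-1}},\qquad b_j=\frac{g(z_j)}{\sqrt{a_j}} .$$

Then $\delta_j\asymp w_0^\beta/\sqrt{\log n}$. With $\Lambda_j=a_jw_0/\delta_j$ we have $n\delta_jw_0^d\sim\tau(\Lambda_j)$, so Lemma A.3 applies in each cube.

Let $\varphi$ be smooth, $[0,1]$-valued and supported inside $Q_1$, and let $\varphi_j$ be its copy on the $j$th cube. Write $F_i=\int\varphi(y,0)^idy>0$ for $i=1,2$. Let $\chi$ be smooth and non-decreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Take $v=n^{-s}$ with $1/\nu<s<\min(1/(2\beta),\beta/\nu)$, so that $\delta_j\ll v\ll w_0$. Consider

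$$h=h_1+\sum_j\delta_j\varphi_j\big\{\vartheta_j-t\,b_j\,\chi(h_1/v)\big\}.$$

Let $\pi_M(x)=M^{-1}\cos^2(\pi x/2M)$ on $[-M,M]$. Draw the parameters independently, each $\vartheta_j$ from $\pi_M$ and $t$ from $\tilde\pi=\pi_{M/\sqrt N}$. For fixed $M$, the perturbation has seminorm $O(\delta_jw_0^{-\beta}+n_*^{-1/2}v^{-\beta})=o(1)$. As in Section 3.3, we may therefore assume that we observe a Poisson process of intensity $\mu=nh_+$.

The term in $t$ is supported in $\{h_1\ge v\}$ and does not affect $S_h$. Hence $\Psi=\lambda_g(S_h)$ is a constant plus $\sum_j\Psi_j(\vartheta_j)$. For fixed $\eta>0$, formula (A.5) gives

$$\frac{\Psi_j(\vartheta+\eta)-\Psi_j(\vartheta)}\eta=\Big(\frac{w_0^{d-1}}{n_*}\Big)^{1/2}\big(b_jF_1+o(1)\big).\tag{4.4}$$

Let $p_j(\vartheta)$ be the joint density, given $t$, of $\vartheta_j$ and the data in the $j$th cube, evaluated at $\vartheta$ and the observed data. Let $\mathcal N$ be the observed counting measure. Define

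$$U_j=\frac{\sqrt{p_j(\vartheta_j+\eta)}-\sqrt{p_j(\vartheta_j-\eta)}}{\eta\sqrt{p_j(\vartheta_j)}},\qquad Z_j=-\int\frac{\delta_j\varphi_j\,\chi(h_1/v)}h\,(d\mathcal N-\mu\,dx),$$

$$\Xi=\frac{\tilde\pi'(t)}{\tilde\pi(t)}+\sum_jb_j(U_j+Z_j).$$

The variable $\tilde\pi'/\tilde\pi+\sum_jb_jZ_j$ is the $t$-derivative of the logarithm of the full joint density. Integrating in $t$ shows that it is orthogonal to $\tilde\lambda_n-\Psi$ for every bounded estimator $\tilde\lambda_n$. A translation gives $\int U_jp_j\,d\vartheta_j=0$, so $U_j$ is orthogonal to $\tilde\lambda_n$ and to $\Psi-\Psi_j$. The same translation and (4.4) yield

$$\mathbb E\,(\tilde\lambda_n-\Psi)\,\Xi=-\sum_jb_j\,\mathbb E\,\Psi_jU_j=\Big(\frac{w_0^{d-1}}{n_*}\Big)^{1/2}\Big\{B(\eta)F_1\sum_jb_j^2+o(N)\Big\}.\tag{4.5}$$

Here

$$B(\eta)=e^{-F_2\eta^2/8}\int\sqrt{\pi_M(x)\,\pi_M(x+\eta)}\,dx$$

is the limit of the Hellinger affinity of $p_j(\cdot)$ and $p_j(\cdot+\eta)$, by Lemma A.3(a). All limits are uniform in $j$ and $t$.

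We next bound $\mathbb E\,\Xi^2$. First, $\mathbb EU_j^2\le2(1-B(2\eta))/\eta^2+o(1)$. Second, for $i=1,2$,

$$n\delta_j^2\int\frac{\varphi_j^2\,\chi(h_1/v)^i}h\;\sim\;\frac n{n_*}F_2\log\frac{w_0}v\;\longrightarrow\;\varrho F_2,\qquad\varrho=\frac{s\nu-1}{\beta-1}\in(0,1).$$

The case $i=2$ gives $\mathbb EZ_j^2\to\varrho F_2$.

For the cross term, let $\mu_\pm$ be the intensity with $\vartheta_j$ replaced by $\vartheta_j\pm\eta$. The geometric mean of the Poisson densities for $\mu$ and $\mu_\pm$ equals their affinity times the Poisson density for $\sqrt{\mu\mu_\pm}$. On $\{h_1\ge v\}$ we have $\sqrt{\mu\mu_\pm}-\mu=\pm(\frac12+o(1))\,\eta\,n\delta_j\varphi_j$. Under the intensity $\sqrt{\mu\mu_\pm}$, the mean of $Z_j$ thus tends to $\mp\eta\varrho F_2/2$, by the case $i=1$. It follows that $\mathbb EU_jZ_j\to-\varrho F_2B(\eta)$.

Given $t$, the variables $U_j+Z_j$ are independent and centered. Therefore

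$$\mathbb E\,\Xi^2\le\frac{CN}{M^2}+\Big\{\frac{2(1-B(2\eta))}{\eta^2}+\varrho F_2-2\varrho F_2B(\eta)+o(1)\Big\}\sum_jb_j^2 .\tag{4.6}$$

Apply the Cauchy–Schwarz inequality to (4.5) and (4.6), noting that $w_0^{d-1}\sum_jb_j^2\to I_2(h_1,g)$. Let $n\to\infty$, then $M\to\infty$, then $\eta\to0$. The bracket in (4.6) tends to $(1-\varrho)F_2$. Hence the lower limit in (ii) is at least

$$\frac{\nu}{\beta-1}\cdot\frac{F_1^2\,I_2(h_1,g)}{(1-\varrho)F_2}=\frac{F_1^2}{F_2}\cdot\frac{I_2(h_1,g)}{\beta/\nu-s}.$$

Finally let $F_1,F_2\to1$, $s\uparrow\min(1/(2\beta),\beta/\nu)$ and $h_1\to h_0$. $\square$

## A Some auxiliary results

### A.1 Pilot estimators

Here $\beta>1$ is arbitrary, $h\in\mathcal H_A$, and $n$ is large.

**Lemma A.1** *From a Poisson process of intensity $nh_+^\alpha$ one can construct a set $\mathcal C_n\subset\mathcal H_A$ that contains $h$ with probability $1-O(n^{-3})$, and such that any $h_1,h_2\in\mathcal C_n$ satisfy*

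$$\begin{gathered}|h_1-h_2|\le CW^\beta\ \text{ and }\ |\nabla(h_1-h_2)|\le CW^{\beta-1}\quad\text{within distance }W\text{ of }\Gamma_{h_1},\\ \{h_1h_2\le0\}\text{ lies within distance }CW^\beta\text{ of }\Gamma_{h_1}.\end{gathered}\tag{A.1}$$

**Proof** Cover the ball of radius $A$ by $O(n)$ grid cubes $Q$ of side $W$, with counts $N_Q$. Let $\mathcal C_n$ consist of the $h'\in\mathcal H_A$ such that

$$\Big|\sqrt{N_Q}-\Big(n\int_Q(h')_+^\alpha\Big)^{1/2}\Big|\le2\sqrt{\log n}\quad\text{for all }Q.$$

The probability bound follows from the Poisson inequality $\mathbb P(|\sqrt N-\sqrt{\mathbb EN}|>t)\le2e^{-t^2}$. The counts take countably many values, so any choice made from $\mathcal C_n$ is measurable.

For $h_1,h_2\in\mathcal C_n$, the square roots of the averages of $(h_1)_+^\alpha$ and $(h_2)_+^\alpha$ over a cube differ by at most $4W^{\beta-1+\alpha/2}=o(W^{\alpha/2})$. Both functions are $C$-Lipschitz. So there is $C_0$ with the following property: if one of them takes a value at least $C_0W$ in a cube, both are within a factor 2 of that value throughout the cube.

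At a point where $h_1h_2\le0$, one of the functions thus lies in $[0,C_0W]$. Within distance $CW$ it reaches $C_0W$, and there both are positive. Hence the point is within $CW$ of both zero sets.

Within distance $CW$ of any $z\in\Gamma_{h_1}$ there is a ball of radius $C_1W$ on which $C_0W\le h_1\le CW$, where $C_1$ is a large constant. On each cube in this ball, the average of $h_1^\alpha-h_2^\alpha$ is $O(W^{\beta-1+\alpha})$. By continuity, the cube contains a point where $|h_1-h_2|\le CW^\beta$. Lemma B.1 then gives the first line of (A.1) on the ball around $z$ whose radius is any fixed multiple of $W$. The second line follows, since $|h_1|\le|h_1-h_2|$ on $\{h_1h_2\le0\}$. $\square$

**Lemma A.2** *From two independent Poisson processes of intensity $nh_+^\alpha$ one can construct, for each fixed $b\ge1$, an estimator $\hat h_b$ with the following property. With probability $1-O(n^{-2})$, both $h$ and $\hat h_b$ lie in $\mathcal C_n$, and*

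$$n\int_{\operatorname{dist}(x,\Gamma_h)\le bw}\big((\hat h_b)_+^{\alpha/2}-h_+^{\alpha/2}\big)^2\le Cb^{\max(\alpha,1)}w^{1-d},\tag{A.2}$$

*where $C$ does not depend on $b$. On this event, $\hat h=\hat h_1$ satisfies, for all $M\geq1$,*

$$\lambda(S_{\hat h}\Delta S_h)\le C\delta,\qquad\lambda\big((S_{\hat h}\Delta S_h)\cap\{|\hat h|>M\delta\}\big)\le CM^{1-q}\delta .\tag{A.3}$$

**Proof** We use maximum likelihood over upper brackets, in the spirit of Wong and Shen (1995). Build $\mathcal C_n$ from the first process and pick one of its elements. Let $U$ be the union of the grid cubes of side $w$ that come within $2bw$ of its zero set. Then $U$ contains the domain in (A.2), consists of at most $Cbw^{1-d}$ cubes, and has boundedly many components.

Following Kolmogorov and Tikhomirov (1959), record the derivatives of order $j\le m$ at the center of each cube to precision $cw^{\beta-j}$. The record of one cube leaves boundedly many possibilities for an adjacent cube. Thus $\mathcal C_n$ contains a $\delta$-net $(h_i)$ for the supremum norm on $U$, with log-cardinality at most $Cbw^{1-d}$. Put $\mu_i=n(h_i+\delta)_+^\alpha$. Let $\hat h_b$ be the $h_i$ for which $\mu_i$ maximizes the likelihood $\mathcal L_i$ of the second process on $U$.

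Write $R^2=b^{\max(\alpha,1)}w^{1-d}$. For every $h'\in\mathcal C_n$, the coarea formula gives

$$n\int_U\big((h'+2\delta)_+^{\alpha/2}-(h')_+^{\alpha/2}\big)^2\le Cn\Big(\delta^{\alpha+1}+\delta^2\int_\delta^{Cbw}s^{\alpha-2}ds\Big)\le CR^2.\tag{A.4}$$

Let $*$ index a net point within $\delta$ of $h$, and let $\mu=nh_+^\alpha$. Then $\mu\le\mu_*$, and $\|\sqrt{\mu_*}-\sqrt\mu\|\le CR$ in $L^2(U)$. With $d_i=\|\sqrt{\mu_i}-\sqrt{\mu_*}\|$, the exponential formula for Poisson processes yields

$$\log\mathbb E\sqrt{\mathcal L_i/\mathcal L_*}=-\frac{d_i^2}2-\int_{\mu_*>0}(\mu_*-\mu)\big(\sqrt{\mu_i/\mu_*}-1\big)\le-\frac{d_i^2}2+CRd_i .$$

By Markov's inequality and a union bound, the selected index has $d_i\le CR$, except with probability $e^{-R^2}$. Together with (A.4), this proves (A.2).

Put $e=\hat h-h$. We show that $\int_{\Gamma_h}|e|^qd\sigma\le C\delta^q$.

Let $\alpha\le1$. In a chart, take $z\in\Gamma_h$ and put $t=|e(z)|\le CW^\beta$. Choose $s>0$ so small that $n^sW^\beta=o(w)$ and $n^sW^{\beta-1}\to0$. At height $u\in[t,n^st]$ above $z$ we have $h\asymp u$, and $t/2\le|e|\le2t$ by (A.1). The integrand of (A.2) is then at least $ct^2u^{\alpha-2}$. Its integral in $u$ is at least $ct^qn_*/n$. Since $w^{1-d}=n_*\delta^q$, the claim follows.

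Let $\alpha>1$. Cover $\Gamma_h$ by $O(w^{1-d})$ balls of radius $w$, centered on it and with bounded overlap. Each contains a ball $B'$ of radius $cw$ on which $h\asymp\hat h\asymp w$. There the integrand of (A.2) is at least $cw^{\alpha-2}e^2$. By Lemma B.1, $e^2\le C(\delta^2+w^{-d}\int_{B'}e^2)$ on the larger ball. Summing gives $\int_{\Gamma_h}e^2d\sigma\le C\delta^2+Cw^{2-\alpha-d}/n\le C\delta^2$.

In a chart, the vertical segment from $z\in\Gamma_h$ to $\Gamma_{\hat h}$ has length at most $C|e(z)|$, and $|\hat h|\le|e(z)|$ on it. The inequalities of Hölder and Markov now give (A.3). $\square$

### A.2 Auxiliary results for the windows

Fix $T$. Let $\Lambda_n\to\infty$ and $\tau_n\sim\tau(\Lambda_n)$, and let $H_n/\Lambda_n\to u$ in $\mathcal C^1(Q_T)$. Let $V_n\in(0,\infty]$ satisfy $V_n\to\infty$ if $\alpha<1$, $\liminf\log V_n/\log\Lambda_n\ge1$ if $\alpha=1$, and $V_n=\infty$ if $\alpha>1$.

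Write $\mathbb P_{n,G}$ for the law of the Poisson process with intensity $\tau_nG_+^\alpha$ on $Q_T\cap\{H_n\le V_n\}$. We say that $G$ is *$\zeta$-close* to $H_n+\varphi$ if $G>0$ on $\{H_n>V_n\}$ and

$$(H_n+\varphi-\zeta)_+\le G_+\le(H_n+\varphi+\zeta)_+\quad\text{on }\{H_n\le V_n\}.$$

Given $T'\le T$, the loss of a set $\mathcal S$ is $\Lambda_n\lambda\big((\mathcal S\Delta\{G>0\})\cap Q_{T'}\big)$.

**Lemma A.3** *Let $\Theta$ be bounded in $\mathcal C^1(Q_T)$.*

*(a) The Hellinger transforms of $(\mathbb P_{n,H_n+\varphi_i})_{i\le k}$ converge to those of the corresponding laws in $\mathcal E_T$, uniformly in $\varphi_1,\dots,\varphi_k\in\Theta$.*

*(b) If $G=H_n+\varphi$ and $\varphi$ has a fixed finitely supported prior on $\Theta$, the lower limit of the Bayes risk is at least the Bayes risk in $\mathcal E_T$.*

*(c) For every $\varepsilon>0$ there is a rule, determined by $\Theta,T',\varepsilon,\tau_n,H_n,V_n$, whose risk is at most $\rho(\Theta,T')+\varepsilon+o(1)$, uniformly over the $G$ that are $o(1)$-close to $H_n+\varphi$ for some $\varphi\in\Theta$.*

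The lemma holds along every such sequence. It is therefore uniform over windows in which the hypotheses hold uniformly.

**Proof** (a) For weights $t_i>0$ with sum 1, the Hellinger transform $\int\prod_i(d\mathbb P_i)^{t_i}$ equals

$$\exp\Big(-\tau_n\int_{H_n\le V_n}\mathcal G\big(H_n,(\varphi_i)_i\big)\Big),\qquad\mathcal G(s,b)=\sum_it_i(s+b_i)_+^\alpha-\prod_i(s+b_i)_+^{\alpha t_i}.$$

The function $\mathcal G$ is continuous and vanishes for $s\le-\max|b_i|$. Let $\operatorname{Var}_t$ denote the variance under the weights $t_i$. Uniformly for bounded $b$,

$$\mathcal G(s,b)=\tfrac12\alpha^2s^{\alpha-2}\operatorname{Var}_t(b)+O(s^{\alpha-3})\qquad(s\to\infty).$$

Substitute $s=H_n(y,u)$, so that $du=(1+o(1))\,ds/\Lambda_n$ and $u=s/\Lambda_n+o(1)$. The limit of $\tau_n\int\mathcal G$ is then as follows.

- If $\alpha<1$, the tail in $s$ is integrable, and the limit is $\iint\mathcal G(s,(\varphi_i(y,0))_i)\,ds\,dy$.
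- If $\alpha=1$, then $\tau_n/\Lambda_n\sim1/\log\Lambda_n$. For any fixed $M$, the ranges $s\le M$ and $s\ge\Lambda_n/M$ contribute $o(1)$. The limit is $\frac12\int\operatorname{Var}_t(\varphi_i(y,0))\,dy$.
- If $\alpha>1$, rescaling $s$ by $\Lambda_n$ gives the limit $\frac12\alpha^2\iint_{u>0}u^{\alpha-2}\operatorname{Var}_t(\varphi_i(y,u))\,dy\,du$.

These are the exponents of the Hellinger transforms of $\mathcal E_T$.

(b) We use the following theorem [Le Cam (1986), Torgersen (1991)]. For a finite parameter set, convergence of the Hellinger transforms implies convergence in deficiency distance, and hence convergence of Bayes and minimax risks for bounded losses.

Let $M$ bound the functions in $\Theta$. To a function $\psi$ of $y$ with $|\psi|\le M$, associate the set $\mathcal S_\psi=\{H_n+\psi>0\}$. Integration along vertical lines gives, uniformly in $\psi$ and $\varphi$,

$$\Lambda_n\lambda\big((\mathcal S_\psi\Delta\{H_n+\varphi>0\})\cap Q_{T'}\big)=\int_{Q'_{T'}}|\psi(y)-\varphi(y,0)|\,dy+o(1).\tag{A.5}$$

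Any set can be replaced by some $\mathcal S_\psi$ without increasing the loss: replace each vertical section by the upper segment of equal length, and truncate $\psi$ at $\pm M$. The quoted theorem now gives (b).

(c) Take a finite $\zeta$-net of $\Theta$ for the supremum norm. The loss vectors of the functions $\psi$ on this net form a bounded subset of a finite-dimensional space. So, at a cost $\zeta$, we may restrict $\psi$ to a finite set. Use a minimax rule for this finite problem in the $n$th experiment, and return $\mathcal S_\psi$. By the quoted theorem, the minimax theorem and (A.5), its risk on the net is at most $\rho(\Theta,T')+\zeta+o(1)$.

For large $n$, each admissible $G$ is $2\zeta$-close to $H_n+\varphi_i$ for some net point $\varphi_i$. The intensities of $G$ and $H_n+\varphi_i$ both lie between those of $H_n+\varphi_i\pm2\zeta$. By (a), the squared Hellinger distance between their laws is therefore $O(\zeta^q)+o(1)$. By (A.5), the two losses differ by $O(\zeta)+o(1)$. The losses are bounded, so it remains to take $\zeta$ small. $\square$

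In the next lemma the dimension is $d$ or $d-1$. Let $k$ be a smooth function supported in a prescribed ball inside the unit ball, with integral 1 and vanishing moments of orders $1,\dots,m$. For $r\le T/2$, put

$$P_s(x)=\int P(x+sz)\,k(z)\,dz,\qquad KP=\frac1J\sum_{j=1}^JP_{2^{-j}r}.$$

**Lemma A.4** *Suppose that $\gamma<1$. If $[P]\le1$ on the cube of side $2T$, then on the cube of side $T$,*

$$|P-KP|\le Cr^\beta,\qquad[P-KP]\le1+C/J .$$

**Proof** Taylor's formula and differentiation of the kernel give

$$|P-P_s|\le Cs^\beta,\qquad|D^m(P-P_s)|\le Cs^\gamma,\qquad|D^{m+1}P_s|\le Cs^{\gamma-1}.$$

An increment of $D^m(P-P_s)$ over a distance $t$ is thus at most

$$\min\big(t^\gamma+Cts^{\gamma-1},\,Cs^\gamma\big)\le t^\gamma\Big\{1+C\min\big((t/s)^{1-\gamma},(s/t)^\gamma\big)\Big\}.$$

Since $0<\gamma<1$, the last minimum has a bounded sum over dyadic $s$, uniformly in $t$. Averaging over the $J$ scales completes the proof. $\square$

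**Lemma A.5** *For $\varepsilon\in(0,1/8)$ there is $\eta=\eta(\varepsilon)>0$ such that, for every $T$, the set*

$$\Theta_T^\circ=\big\{\varphi\in\mathcal C^m(Q_T):[\varphi]\le1-\varepsilon,\ |\varphi|\le(\eta T)^\beta\big\}$$

*satisfies $\rho(\Theta_T^\circ,(1-2\varepsilon)T)\le c_*T^{d-1}$.*

**Proof** Let $\chi=\chi_0(\cdot/T)$, where $\chi_0$ is smooth, $[0,1]$-valued, equal to 1 on $Q_{1-2\varepsilon}$ and supported in $Q_{1-\varepsilon}$. We first check that $\chi\varphi\in\Theta_T$ for $\varphi\in\Theta_T^\circ$. By scaling we may take $T=1$. Lemma B.1 on cubes of side $\eta$ gives $|D^j\varphi|\le C\eta^{\beta-j}$ for $j\le m$. By the Leibniz rule,

$$[\chi\varphi]\le1-\varepsilon+C_\varepsilon\eta^\gamma,\qquad|D^m(\chi\varphi)|\le C_\varepsilon\eta^\gamma .$$

Both conditions defining $\Theta_1$ hold when $\eta$ is small.

Next, an observation of $\mathcal E_T$ with parameter $\chi\varphi$ can be simulated from one with parameter $\varphi$. If $\alpha\ge1$, take $\chi\,dY+(1-\chi^2)^{1/2}d\mathbb W'$ with an independent noise $\mathbb W'$. If $\alpha<1$, move each point $(y,s)$ to $(y,\chi(y,0)s)$ and keep it with probability $\chi(y,0)^{1+\alpha}$. Over $\{\chi(\cdot,0)=0\}$, add an independent process of intensity $s_+^\alpha$. The resulting intensity is $(s+\chi\varphi(y,0))_+^\alpha$.

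Since $\chi\varphi=\varphi$ on $Q_{(1-2\varepsilon)T}$, it follows that $\rho(\Theta_T^\circ,(1-2\varepsilon)T)\le\rho(\Theta_T,T)\le c_*T^{d-1}$. $\square$

## B Geometry

**Lemma B.1** *Let $B'\subset B$ be balls or cubes with diameters comparable to $s$. For $j\le m$,*

$$\sup_Bs^j|D^j\varphi|\le C\Big(\frac1{\lambda(B')}\int_{B'}|\varphi|+[\varphi]s^\beta\Big).$$

*The average may be replaced by the maximum of $|\varphi|$ over a $c\operatorname{diam}(B')$-dense subset of $B'$, for a small $c=c(d,m)$.*

**Proof** Subtract a Taylor polynomial of degree $m$ and rescale. For polynomials, the first assertion is the equivalence of norms in finite dimension. The second follows because, on a set of unit size, the gradient of such a polynomial is bounded by a constant times its supremum. $\square$

In particular, the functions in $\mathcal H_A$ have uniformly bounded derivatives up to order $m$, and $\mathcal H_A$ is compact for local $\mathcal C^1$ convergence. Following the gradient flow shows that $|h|\ge c\min(1,\operatorname{dist}(\cdot,\Gamma_h))$. By the implicit function theorem, $\Gamma_h$ is covered by boundedly many *charts*. These are cylinders of fixed size, with orthonormal coordinates $(y,u)$, in which $\partial_uh\ge1/(2A)$ and $\Gamma_h$ is the graph of a function with bounded Hölder norm of order $\beta$.

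**Lemma B.2** *Let $\omega$ be positive and continuous on $(0,\infty)$, and let $s\to0$. For $h\in\mathcal H_A$ there are points $z_j\in\Gamma_h$ and disjoint cubes centered at them, with sides $s_j=s\,\omega(|\nabla h(z_j)|)$ and last axis along $\nabla h(z_j)$, such that*

$$\sum_js_j^{d-1}F(z_j)=\int_{\Gamma_h}F\,d\sigma+o(1),$$

*uniformly in $h$ and in $F$ from any bounded equicontinuous family.*

**Proof** Each such cube cuts out of $\Gamma_h$ an area $(1+o(1))s_j^{d-1}$. It is therefore enough to find a family with $\sum_js_j^{d-1}\ge\sigma(\Gamma_h)-o(1)$. By compactness, we may argue along a sequence $h_n\to h$ in $\mathcal C^1$.

Given $\eta>0$, choose finitely many disjoint compact pieces of $\Gamma_h$ that omit an area at most $\eta$. We may require each piece to be a graph of slope at most $\eta$ over a $(d-1)$-cube, with $\omega(|\nabla h|)$ varying on it by a factor at most $1+\eta$. On each base cube take a grid of mesh $(1+C\eta)s$ times the maximum of $\omega(|\nabla h|)$ on the piece. Lift its nodes to $\Gamma_{h_n}$, and orient the cubes within $O(\eta)$ of the grid axes.

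Cubes from one piece have disjoint projections. Cubes from different pieces are disjoint for small $s$. The sum of the $s_j^{d-1}$ is at least $\sigma(\Gamma_h)-C\eta-o(1)$, and $\eta$ is arbitrary. $\square$

**Lemma B.3** *Suppose that $\gamma<1$. Near $z\in\Gamma_h$, write $\Gamma_h$ as the graph of $\theta$ over a cube of side $o(1)$, in coordinates whose last axis makes an angle $o(1)$ with $\nabla h(z)$. Then $[\theta]\le(1+o(1))L/|\nabla h(z)|$, uniformly in $h\in\mathcal H_A$ and $z$.*

**Proof** If $m=1$, use $D\theta=-D_yh/\partial_uh$, together with $D_yh=o(1)$ and $\partial_uh=|\nabla h(z)|+o(1)$.

If $m\ge2$, put $\Theta(y)=(y,\theta(y))$ and differentiate $h\circ\Theta=0$ a total of $m$ times:

$$\partial_uh\cdot D^m\theta=-D^mh\,(D\Theta,\dots,D\Theta)+R,$$

where $R$ is a polynomial in the derivatives of $h$ and $\theta$ of order less than $m$. The functions $R$, $D\Theta$ and $\partial_uh$ are uniformly Lipschitz, and $D\Theta$ is within $o(1)$ of an isometry. Over a distance $t=o(1)$, the increment of $D^m\theta$ is thus at most $(1+o(1))Lt^\gamma/|\nabla h(z)|+Ct$. Since $t=o(t^\gamma)$, the lemma follows. $\square$
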